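# Counting Condorcet Winners across Ballot Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When voters report only their top $k$ candidates, majority comparisons depend on $k$, and so does the Condorcet winner. We ask how many different Condorcet winners one profile of $n$ complete rankings can have as $k$ varies, with no restriction on the number of candidates. If pairwise ties are broken by a fixed priority order, the maximum is exactly $F_{n+3}-n-1$, where $F_n$ is the $n$th Fibonacci number. If all victories must be strict, it is $\Theta(\varphi^n/n)$, where $\varphi$ is the golden ratio. If all victories must have a margin of at least $\varepsilon n$, the maximum is bounded independently of $n$ if and only if $\varepsilon>(4\sqrt2-5)/7\approx 9.38\%$.

## 1 Introduction

An election with many candidates often limits each ballot to $k$ names. The organizer chooses $k$, and this choice can change the outcome even when all voters are sincere. Ayadi, Ben Amor and Lang [1] extend pairwise comparisons to such ballots: listed candidates are compared as usual, a listed candidate beats an unlisted one, and two unlisted candidates are not compared. A single profile thus gives a *top-$k$ majority graph* for every $k$, and each of these graphs may have its own Condorcet winner.

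Earlier work on ballot length follows two directions.

**(i) Recovering the outcome of complete ballots.** Filmus and Oren [4] bound the length needed to predict the winner of a random profile. Ayadi et al. [1] and Bentert and Skowron [2] bound the score lost by truncation. Simulations for several pairwise comparison rules appear in [1] and [13]. These works compare one length at a time with complete ballots.

**(ii) Counting the outcomes of one profile.** Saari [12] counts the outcomes obtainable by varying a scoring vector. Kilgour et al. [10] vary the ballot length for STV in simulations. The closest work to ours is by Tomlinson, Ugander and Kleinberg [14]. They show that STV on $m>3$ candidates can have $m-1$ winners at different lengths, and that $2m^2-2m$ voters are necessary and sufficient for this when ballots may be partial and tie-breaking must play no role.

We follow the second direction for the majority graphs of [1]: *among how many Condorcet winners can the organizer choose?* To our knowledge, this question has not been studied. Our answers are as follows, with the number of candidates unrestricted unless it is mentioned.

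- With $n$ voters and a fixed tie-breaking priority, the maximum is exactly $F_{n+3}-n-1$ (Theorem 1).
- Without tie-breaking, it lies between $\varphi^{n+1}/(n+1)-2$ and $\varphi^{n+3}/(n+1)$ (Theorem 2). Thirty voters can have more than 97,000 strict Condorcet winners.
- For victories by at least $\varepsilon n$ votes, there is a sharp threshold at $\varepsilon^*=(4\sqrt2-5)/7$ (Theorem 3). For fixed $\varepsilon<\varepsilon^*$, a profile of $O(\log m)$ voters can make $\lfloor m/7\rfloor$ of its $m$ candidates win. For $\varepsilon>\varepsilon^*$, the number of winners is bounded by a function of $\varepsilon$ alone.

After the background in Section 2, we define the winners in Section 3 and count them in Section 4. Section 5 treats margins, and Section 6 draws consequences for the rules of [1].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the voters and $A$ a set of $m\ge2$ candidates. A *profile* $P$ gives each voter a linear order on $A$. We write $\mathrm{pos}_v(a)$ for the position of $a$ in the order of $v$, the best position being 1. A *length* is an integer $k\in\{1,\dots,m-1\}$. Voter $v$ *lists* $a$ at length $k$ if $\mathrm{pos}_v(a)\le k$.

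The Fibonacci numbers start with $F_1=F_2=1$, and $\varphi=(1+\sqrt5)/2$. The standard binomial formulas for the Fibonacci and Lucas numbers give, for $q\ge1$,

$$\sum_{1\le h\le q/2}\binom{q-h}{h}=F_{q+1}-1,\tag{1}$$

$$T_q:=\sum_{1\le h\le q/2}\frac1{q-h}\binom{q-h}{h}=\frac{\varphi^q+(-\varphi)^{-q}-1}{q}.\tag{2}$$

In particular, $(\varphi^q-2)/q\le T_q\le\varphi^q/q$. We also use two known inequalities.

**Skew Bollobás inequality** (Frankl [5], Kalai [9]). Let $(X_1,Y_1),\dots,(X_r,Y_r)$ be pairs of sets with $|X_j|=p$, $|Y_j|=q$ and $X_j\cap Y_j=\emptyset$. If $X_j\cap Y_i\ne\emptyset$ whenever $i<j$, then $r\le\binom{p+q}{p}$.

**Hoeffding's inequality** [7]. For $\eta>0$, a sum of $n$ independent variables in $[-1,1]$ falls at least $\eta n$ below its mean with probability at most $\exp(-\eta^2n/2)$.

## 3 Condorcet Winners for Truncated Ballots

Voter $v$ *supports $a$ against $b$* at length $k$ if she lists $a$ and $\mathrm{pos}_v(a)<\mathrm{pos}_v(b)$. This is the dominance relation of [1]. Let $N_k(a,b)$ be the number of such voters, and define the *margin*

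$$\mu_k(a,b)=N_k(a,b)-N_k(b,a).$$

A voter contributes 0 to this margin until she lists $a$ or $b$. From then on, her contribution is $+1$ or $-1$ and does not change.

**Definition 1.** Let $\rhd$ be a linear order on $A$, the *priority*, and let $\varepsilon>0$. At length $k$, a candidate $a$ is

- a *$\rhd$-winner* if, for every $b\ne a$, either $\mu_k(a,b)>0$, or $\mu_k(a,b)=0$ and $a\rhd b$;
- a *strict winner* if $\mu_k(a,b)>0$ for every $b\ne a$;
- an *$\varepsilon$-winner* if $\mu_k(a,b)\ge\varepsilon n$ for every $b\ne a$.

A strict winner is a Condorcet winner of the top-$k$ majority graph. Each length has at most one winner of each kind. A winner *of the profile* is a candidate who is a winner at some length.

**Definition 2.** $W(n)$ is the maximum number of $\rhd$-winners of an $n$-voter profile, over all candidate sets, profiles and priorities. $W^*(n)$ is the corresponding maximum for strict winners.

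**Example 1.** The following three ballots are shown up to position 7. Each star is a different candidate.

| Position | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Voter 1 | $c_1$ | $c_4$ | $c_3$ | $c_2$ | $*$ | $*$ | $*$ |
| Voter 2 | $*$ | $*$ | $*$ | $*$ | $c_2$ | $*$ | $c_4$ |
| Voter 3 | $*$ | $*$ | $*$ | $*$ | $*$ | $c_3$ | $c_4$ |

Let the priority begin with $c_2\rhd c_3\rhd c_4\rhd c_1$. The $\rhd$-winners at lengths $1,5,6,7$ are $c_1,c_2,c_3,c_4$. Theorem 1 will show that three voters cannot have a fifth.

## 4 Counting the Winners

### 4.1 Upper Bounds

We treat $\rhd$-winners and strict winners together, putting $\delta=1$ for the former and $\delta=2$ for the latter. In both cases, all margins of a winner are at least $\delta-1$.

Let $c_1,\dots,c_r$ be distinct winners at lengths $t_1<\dots<t_r$. Let $S_j$ be the set of voters who list $c_j$ at length $t_j$. This set is nonempty, since otherwise the first choice of any voter would beat $c_j$.

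**Lemma 1.** *If $i<j$, at least $\delta$ voters $v\notin S_i$ satisfy $t_i<\mathrm{pos}_v(c_j)\le t_j$.*

*Proof.* We have $\mu_{t_i}(c_j,c_i)\le0\le\mu_{t_j}(c_j,c_i)$. For $\rhd$-winners, the two margins cannot both vanish, because the priority is fixed. For strict winners, neither vanishes. So the margin increases by at least $\delta$.

A voter's contribution can increase only from 0 to 1. In that case she lists neither candidate at length $t_i$, and she lists $c_j$ at length $t_j$. ∎

Lemma 1 shows that the sets $S_j$ are distinct, so $r<2^n$. To lower the base to $\varphi$, we show that $S_j$ must differ from each earlier set of the same size within a prescribed half. Let $L_j$ consist of the $\lceil|S_j|/2\rceil$ voters of $S_j$ who rank $c_j$ lowest, with ties resolved arbitrarily.

**Lemma 2.** *If $i<j$ and $|S_i|=|S_j|$, then $|L_j\setminus S_i|\ge\delta$.*

*Proof.* Put $s=|S_j|$ and $h=\lceil s/2\rceil$, and suppose that $|L_j\setminus S_i|\le\delta-1$. Then one of the voters given by Lemma 1 lies in $S_j\setminus L_j$. By the choice of $L_j$, every $v\in L_j$ therefore has $\mathrm{pos}_v(c_j)>t_i$.

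At length $t_j$, two disjoint groups support $c_i$ against $c_j$. The first is $L_j\cap S_i$, of size at least $h-\delta+1$. The second is $S_i\setminus S_j$, of size $|S_j\setminus S_i|\ge\delta$. Only voters of $S_j$ outside the first group can support $c_j$ against $c_i$. Hence

$$N_{t_j}(c_i,c_j)\ge h+1,\qquad N_{t_j}(c_j,c_i)\le s-h+\delta-1\le h+\delta-1.$$

This gives $\mu_{t_j}(c_j,c_i)\le\delta-2$, a contradiction. ∎

Let $r_s$ be the number of indices $j$ with $|S_j|=s$.

**Lemma 3.** $W(n)\le F_{n+3}-n-1$.

*Proof.* By Lemma 2, the skew Bollobás inequality applies to the pairs $(L_j,N\setminus S_j)$ with $|S_j|=s$. Thus

$$r_s\le B_s:=\binom{n-\lfloor s/2\rfloor}{\lceil s/2\rceil}.$$

Summing over even and odd $s$ separately and using (1), we obtain

$$\sum_{s=1}^nB_s=(F_{n+1}-1)+(F_{n+2}-1)=F_{n+3}-2.\tag{3}$$

The term $B_1=n$ can be replaced by 1. Indeed, suppose $S_j=\{v\}$. Then $v$ ranks $c_j$ first, since otherwise her first choice would beat $c_j$. No voter has $1<\mathrm{pos}(c_j)\le t_j$, so Lemma 1 forces $j=1$. ∎

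For strict winners, we gain a factor of order $n$ by deleting one element, as in Johnson's bound for constant-weight codes [8].

**Lemma 4.** $W^*(n)\le\varphi^{n+3}/(n+1)$.

*Proof.* Fix $s$ and put $h=\lceil s/2\rceil$. For each $j$ with $|S_j|=s$ and each $v\in L_j$, form the disjoint sets

$$X_{j,v}=L_j\setminus\{v\},\qquad Y_{j,v}=(N\setminus S_j)\cup\{v\}.$$

Order these $hr_s$ pairs by $j$, and arbitrarily for equal $j$. For distinct $v,w\in L_j$, we have $w\in X_{j,v}\cap Y_{j,w}$. For $i<j$, Lemma 2 with $\delta=2$ shows that $X_{j,v}$ meets $N\setminus S_i$, and hence meets every $Y_{i,w}$. The skew Bollobás inequality gives

$$r_s\le\frac1h\binom{n-s+h}{h-1}=\frac1{n-s+h+1}\binom{n-s+h+1}{h}.$$

The terms with $s=2h$ sum to at most $T_{n+1}$, and those with $s=2h-1$ to at most $T_{n+2}$. By (2), the total is at most $(\varphi^{n+1}+\varphi^{n+2})/(n+1)=\varphi^{n+3}/(n+1)$. ∎

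### 4.2 Lower Bounds

The construction uses two kinds of voters. The first kind list all future winners in advance, in reverse order. The second kind list a candidate exactly at the length where it should win.

A *label* is a pair $(s,L)$ with

$$1\le s\le n,\qquad L\subseteq\{\lfloor s/2\rfloor+1,\dots,n\},\qquad |L|=\lceil s/2\rceil.$$

There are $B_s$ labels with first coordinate $s$. Take distinct labels $(s_1,L_1),\dots,(s_r,L_r)$ with $s_1\le\dots\le s_r$, and create candidates $c_1,\dots,c_r$. Put $e_j=\lfloor s_j/2\rfloor$ and $e_0=0$. We fill all ballots simultaneously from the top. For $j=1,\dots,r$:

1. If $e_j>e_{j-1}$, the voters $e_{j-1}+1,\dots,e_j$ put $c_r,c_{r-1},\dots,c_j$ in the next $r-j+1$ positions.
2. The voters of $L_j$ put $c_j$ in the next position, which we call $t_j$.

Whenever a voter has no instruction for a position, she fills it with a new *dummy* candidate. Finally, add one more dummy, so that $t_r\le m-1$, and complete all ballots arbitrarily.

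A voter $v$ writes $c_j$ through the first instruction exactly when $v\le e_j$, and through the second only when $v>e_j$. So no ballot repeats a candidate. At every length from $t_j$ to $t_r$, the voters listing $c_j$ form the set

$$S_j=\{1,\dots,e_j\}\cup L_j,\qquad |S_j|=s_j.$$

Example 1 is the instance with labels $(1,\{1\})$, $(2,\{2\})$, $(2,\{3\})$, $(3,\{2,3\})$.

**Lemma 5.** *For $i<j$,*

$$\mu_{t_i}(c_i,c_j)=\lceil s_i/2\rceil-\lfloor s_i/2\rfloor,\tag{4}$$

$$\mu_{t_j}(c_j,c_i)=s_j-2\lceil s_i/2\rceil+|L_i\setminus S_j|.\tag{5}$$

*If $s_i=s_j$, then $L_i\setminus S_j=L_i\setminus L_j$. For every $j$ and every dummy $b$, we have $\mu_{t_j}(c_j,b)\ge s_j-2$.*

*Proof.* At length $t_i$, only voters $1,\dots,e_i$ list $c_j$, and they all rank it above $c_i$. The other voters who list $c_i$ are those of $L_i$. This proves (4).

At length $t_j$, the supporters of $c_i$ against $c_j$ are still exactly $L_i$, and the supporters of $c_j$ against $c_i$ are $S_j\setminus L_i$. This proves (5).

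If $s_i=s_j$, then $L_i$ is disjoint from $\{1,\dots,e_j\}$, which gives the next claim. Finally, at most one voter lists a given dummy at length $t_j$. ∎

**Lemma 6.** $W(n)\ge F_{n+3}-n-1$.

*Proof.* Take one label with $s=1$ and all labels with $s\ge2$. By (3), there are $F_{n+3}-n-1$ of them. The priority starts with the $c_j$ having even $s_j$, by increasing index. Next come those having odd $s_j$, by decreasing index. The dummies come last.

Let $i<j$. The labels are distinct, so $s_j-s_i+|L_i\setminus S_j|\ge1$.

- If $s_i$ is even, margin (4) is 0, margin (5) is positive, and $c_i\rhd c_j$.
- If $s_i$ is odd, margin (4) is 1, margin (5) is nonnegative, and $c_j\rhd c_i$.

In both cases, $c_i$ prevails at length $t_i$ and $c_j$ prevails at length $t_j$.

Margins against dummies are nonnegative. For $s_j\ge2$, this is Lemma 5. For $c_1$, we have $t_1=1$, one voter ranks $c_1$ first, and at most one ranks a given dummy first. So each $c_j$ is the $\rhd$-winner at length $t_j$. ∎

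To remove the ties, we use the constant-weight codes of Graham and Sloane [6].

**Lemma 7.** $W^*(n)\ge\varphi^{n+1}/(n+1)-2$.

*Proof.* The bound is negative for $n\le2$, so let $n\ge3$. For each $h$ with $2\le h\le(n+1)/2$, classify the $h$-subsets of $\{h,\dots,n\}$ by their sum modulo $n+1-h$. Keep a largest class, and take the labels $(2h-1,L)$ with $L$ in that class.

Replacing one element of such a subset by another changes the residue. So distinct sets $L,L'$ in one class satisfy $|L\setminus L'|\ge2$.

All $s_j$ are odd and at least 3. Hence margin (4) is 1, and margins against dummies are positive. Margin (5) equals $s_j-s_i-1+|L_i\setminus S_j|$. It is positive, because either $s_j-s_i\ge2$, or $s_i=s_j$ and $|L_i\setminus L_j|\ge2$. Thus every $c_j$ is a strict winner.

The term $h=1$ of $T_{n+1}$ equals 1, so the number of labels is at least $T_{n+1}-1\ge\varphi^{n+1}/(n+1)-2$. ∎

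Lemmas 3 and 6 give the exact count, and Lemmas 4 and 7 give its strict counterpart.

**Theorem 1.** *For every $n\ge1$,*
$$W(n)=F_{n+3}-n-1.$$

**Theorem 2.** *For every $n\ge1$,*
$$\frac{\varphi^{n+1}}{n+1}-2\;\le\;W^*(n)\;\le\;\frac{\varphi^{n+3}}{n+1}.$$

The first values of $W(n)$ are $1,2,4,8,15,27,47,80$. By Theorem 2, the smallest electorate that can have $r\ge2$ strict winners has size $\log_\varphi r+\log_\varphi\log r+O(1)$.

### 4.3 A Different Winner at Every Length

Our profiles have $O(n^2r)$ candidates, of which $r$ are designed to win. If every length must produce a new strict winner, as in the extremal STV profiles of [14], a logarithmic electorate no longer suffices.

**Proposition 1.** *Every sequence $c_1,\dots,c_{m-1}$ of candidates is the sequence of strict winners at lengths $1,\dots,m-1$ of some profile. If the $c_k$ are distinct, any such profile has $\Omega\big((\log m/\log\log m)^{3/2}\big)$ voters.*

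*Proof.* Form a profile $Q_k$ from all $m!$ rankings by moving $c_k$ up to position $k$ wherever it is lower. By symmetry, all margins of $Q_k$ vanish at lengths below $k$. No move decreases $\mu_k(c_k,b)$, and for each $b\ne c_k$ some move increases it. So $c_k$ is the strict winner of $Q_k$ at length $k$. For $k=1,\dots,m-1$ in turn, add more copies of $Q_k$ than there are voters so far. The result has the required winners.

Now consider any profile with distinct strict winners $c_1,\dots,c_{m-1}$. Put $k_1=1$. Let $k_{d+1}$ be the least $k$ such that nobody lists $c_k$ at length $k_d$, and stop at $k_T$ when there is none. At most $nk_d$ candidates are listed at length $k_d$, including $c_1,\dots,c_{k_d}$. Hence $k_d<k_{d+1}\le nk_d+1$, and

$$m-1\le nk_T\le(n+1)^T.\tag{6}$$

Let $U_d$ be the set of voters listing $c_{k_d}$ at length $k_d$. For $d<d'$, all of $U_d$ support $c_{k_d}$ against $c_{k_{d'}}$. Since the latter wins at length $k_{d'}$,

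$$|U_{d'}|-|U_d|>|U_d\cap U_{d'}|.\tag{7}$$

Fix an integer $1\le s\le n$ and consider the sets $U_d$ with size in $[s,2s)$. Their sizes are distinct, so there are at most $s$ of them.

For a second bound, put $w=\lceil2n/s\rceil\le3n/s$. Among any $w$ of these sets, the sizes of the pairwise intersections sum to at least $ws-n\ge n$. Some intersection therefore has size at least $2n/w^2\ge2s^2/(9n)$. By (7), the size grows by at least this amount along any $w$ consecutive sets. So there are at most $9n/(2s)$ disjoint groups of $w$ consecutive sets, and $O(n^2/s^2)$ sets in all.

Summing the smaller of the two bounds over $s=1,2,4,\dots$ gives $T=O(n^{2/3})$. By (6), $\log(m-1)=O(n^{2/3}\log(n+1))$, which implies the claim. ∎

## 5 Requiring a Margin of Victory

The winners of Section 4.2 may win by a single vote, or by tie-breaking. We now determine how large the margins can be while the number of winners remains unbounded. Let

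$$\varepsilon^*=\frac{4\sqrt2-5}{7}=0.0938\ldots$$

### 5.1 Upper Bound

We compare two winners at a random scale, so that a given voter treats the winners around them almost alike. This use of random dyadic blocks comes from Drucker's work on predicting the density of a binary sequence [3]. A related averaging principle is due to Komlós [11].

**Lemma 8.** *If $\varepsilon>\varepsilon^*$, every profile has fewer than $2^{1+3/(\varepsilon-\varepsilon^*)^2}$ $\varepsilon$-winners.*

*Proof.* Put $\lambda=2\sqrt2-2$ and $\kappa=3-2\sqrt2$, so that

$$\kappa=1-\lambda=\lambda^2/4=(1+\lambda)\varepsilon^*.$$

Suppose there are $r\ge2$ $\varepsilon$-winners. Let $D=\lfloor\log_2r\rfloor$, and keep $2^D$ of them, $c_1,\dots,c_{2^D}$, winning at lengths $t_1<\dots<t_{2^D}$. For all $i<j$,

$$\lambda\,\mu_{t_i}(c_i,c_j)+\mu_{t_j}(c_j,c_i)\ge(1+\lambda)\varepsilon n.\tag{8}$$

Choose $d\in\{1,\dots,D\}$ uniformly. Cut $\{1,\dots,2^D\}$ into consecutive blocks of size $2^d$, and choose one uniformly. Let $I$ and $J$ be its first and second halves. Choose $i\in I$ and $j\in J$ uniformly and independently.

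Fix a voter $v$, and let $z$ be her contribution to the left side of (8). We will show that $\mathbb E z\le\kappa+3/\sqrt D$.

*The contribution for one pair.* Let $\sigma_\ell=1$ if $v$ lists $c_\ell$ at length $t_\ell$, and $\sigma_\ell=0$ otherwise. If she lists $c_i$ or $c_j$ at length $t_i$, then $z=\kappa$ when she prefers $c_j$, and $z=-\kappa$ when she prefers $c_i$. If she lists neither, then $z\le\sigma_j$. Therefore

$$z\le\begin{cases}\kappa&\text{if }\mathrm{pos}_v(c_j)\le t_i,\\ -\kappa\sigma_i+(1-\sigma_i)\sigma_j&\text{if }\mathrm{pos}_v(c_j)>t_i.\end{cases}\tag{9}$$

*Averaging within a block.* Let $x$ and $y$ be the averages of $\sigma$ on $I$ and $J$. Let $\mathcal E$ be the event

$$t_{\min I}<\mathrm{pos}_v(c_j)\le t_{\max I}.$$

Fix the block and $j$. Unless $\mathcal E$ holds, the same case of (9) applies to all $i\in I$. The average of $z$ over $i$ is thus at most

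- $-\kappa x$, if $\sigma_j=0$;
- $g(x):=\max\{\kappa,\,1-(1+\kappa)x\}$, if $\sigma_j=1$ and $\mathcal E$ fails;
- $1\le g(x)+1$, if $\sigma_j=1$ and $\mathcal E$ holds.

It follows that $\mathbb Ez\le\mathbb E\,G(x,y)+\Pr(\mathcal E)$, where

$$G(x,y)=y\,g(x)-(1-y)\kappa x=y\max\{\kappa(1+x),\,1-x\}-\kappa x.$$

The coefficient of $y$ lies in $[0,1]$. Since $\lambda^2/4=\kappa$, we also have

$$G(x,x)=\max\{\kappa x^2,\ \lambda x-x^2\}\le\kappa.$$

Hence

$$\mathbb Ez\le\kappa+\mathbb E|y-x|+\Pr(\mathcal E).\tag{10}$$

*The error terms.* For $0\le d\le D$, let $M_d$ be the mean, over blocks of size $2^d$, of the squared block average of $\sigma$. For $d\ge1$,

$$M_{d-1}-M_d=\tfrac14\,\mathbb E[(y-x)^2\mid d].$$

The difference $M_0-M_D$ is the variance of a 0–1 variable, so it is at most $1/4$. Summing over $d$ gives $\mathbb E(y-x)^2\le1/D$, and so $\mathbb E|y-x|\le1/\sqrt D$.

Next, fix $j$ and consider the values of $d$ for which $j$ lies in a second half. The corresponding first halves are disjoint intervals. So $\mathcal E$ holds for at most one such $d$. Each possible pair $(d,j)$ has probability $2/(D2^D)$, whence $\Pr(\mathcal E)\le2/D$.

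By (10), $\mathbb Ez\le\kappa+3/\sqrt D$. Summing over the voters and using (8), we get

$$(1+\lambda)(\varepsilon-\varepsilon^*)\le3/\sqrt D.$$

As $(1+\lambda)^2>3$, this gives $D<3/(\varepsilon-\varepsilon^*)^2$. Finally, $r<2^{D+1}$. ∎

### 5.2 Lower Bound

The function $G(x,x)$ reaches its maximum at $x=1$ and at $x=\sqrt2-1$. We use one type of voter for each of these values.

**Lemma 9.** *Let $0<\varepsilon<\varepsilon^*$, $m\ge7$ and $n\ge4\ln m/(\varepsilon^*-\varepsilon)^2$. Some profile with $n$ voters and $m$ candidates has at least $\lfloor m/7\rfloor$ $\varepsilon$-winners. Moreover, for every $r$, some profile has at least $r$ $\varepsilon^*$-winners.*

*Proof.* Put $r=\lfloor m/7\rfloor$, $u=\sqrt2-1$ and $p=(3-\sqrt2)/7$. Choose candidates $c_1,\dots,c_r$ and call the others dummies. Fix three disjoint pools of $2r$ dummies, and let $t_j=r+j$. Draw the ballots independently as follows.

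1. With probability $p$, the ballot begins with $c_r,c_{r-1},\dots,c_1$.
2. Otherwise, fill the first $2r$ positions with a uniformly chosen pool. Then, independently for each $j$, replace the entry in position $t_j$ by $c_j$ with probability $u$.

Complete each ballot by appending the missing candidates in a fixed order.

Let $i<j$. The expected contribution of one voter to $\mu_{t_i}(c_i,c_j)$ is

$$-p+(1-p)u=\varepsilon^*.\tag{11}$$

At length $t_j$, a ballot of the second type supports $c_i$ against $c_j$ with probability $u$, and the reverse with probability $u-u^2$. So the expected contribution to $\mu_{t_j}(c_j,c_i)$ is

$$p-(1-p)u^2=\varepsilon^*.\tag{12}$$

For any $j$ and any dummy $b$, the expected contribution to $\mu_{t_j}(c_j,b)$ is at least

$$p+(1-p)\frac{2u-1}{3}>0.18>\varepsilon^*.\tag{13}$$

By Hoeffding's inequality, each of these margins is below $\varepsilon n$ with probability at most $m^{-2}$. There are $r(m-1)<m^2$ of them. So in some profile, every $c_j$ is an $\varepsilon$-winner.

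For the last claim, let $r\ge2$ and $m=7r$. In ballots of the second type, draw $K\in\{\lfloor ur\rfloor,\lfloor ur\rfloor+1\}$ with mean $ur$, and make the replacements for a uniformly random set of $K$ indices. Each index is still chosen with probability $u$. Two given indices are both chosen with probability

$$\frac{u^2r^2+\operatorname{Var}K-ur}{r(r-1)}<u^2,$$

because $\operatorname{Var}K\le1/4<ru(1-u)$. This raises (12) strictly and leaves (11) and (13) valid. After a sufficiently small decrease of $p$, all three quantities exceed $\varepsilon^*$. Hoeffding's inequality then gives the required profile for large $n$. ∎

Lemmas 8 and 9 together locate the threshold.

**Theorem 3.** *For $\varepsilon>0$, the number of $\varepsilon$-winners is bounded over all profiles, with any numbers of voters and candidates, if and only if*
$$\varepsilon>\frac{4\sqrt2-5}{7}.$$

## 6 Consequences for Top-$k$ Rules

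**Condorcet-consistent rules.** Suppose that rules $f_1,f_2,\dots$ elect the $\rhd$-winner of the top-$k$ ballots whenever there is one. By Theorem 1, for some $n$-voter profile and some priority, they elect at least $F_{n+3}-n-1$ different candidates.

This bound is attained. Let $f_k$ elect the $\rhd$-winner at the largest length $k'\le k$ that has one. Such a length exists, since the plurality winner of highest priority is the $\rhd$-winner at length 1. The rule $f_k$ reads only the top $k$ positions, and it elects only $\rhd$-winners of the profile.

**Copeland and Ranked Pairs.** The rules $Copeland_k$ and $RP_k$ of [1] both elect a strict winner $a$ when there is one. For Copeland, $a$ is the only candidate with score $m-1$. Ranked Pairs considers $(a,b)$ before $(b,a)$ for every $b$, so by induction it accepts every edge leaving $a$ and no edge entering $a$.

Each of these rules can therefore have at least $\varphi^{n+1}/(n+1)-2$ winners on one $n$-voter profile, whatever the tie-breaking. Our upper bounds do not count the candidates that these rules elect at lengths with no Condorcet winner.

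**Maximin.** The rule $Maximin_k$ of [1] maximizes $\min_{b\ne a}N_k(a,b)$. It behaves very differently.

**Proposition 2.** *In an $n$-voter profile, at most $n$ candidates are the unique maximizer of the $Maximin_k$ score for some $k$.*

*Proof.* Each candidate's score is nondecreasing in $k$. If $a$ is the unique maximizer at length $k$ and $b\ne a$ is the unique maximizer at length $k'>k$, the winning score is therefore strictly larger at $k'$. The score of a unique maximizer lies in $\{1,\dots,n\}$. ∎

## 7 Conclusion

The choice of ballot length can select among exponentially many Condorcet winners of a fixed electorate, and the growth rate is the golden ratio. The choice remains unbounded when winners must lead every rival by 9% of all voters, and becomes bounded at 10%.

Three questions remain open. The first is the exact value of $W^*(n)$, for which our bounds differ asymptotically by a factor $\varphi^2$. The second is the size of the smallest electorate with a different strict winner at every length, which Proposition 1 shows to be more than logarithmic. The third is how these counts change for single-peaked profiles.

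## References

1. Ayadi, M., Ben Amor, N., Lang, J.: Approximating voting rules from truncated ballots. arXiv:2002.06009 (2020). Journal version: Autonomous Agents and Multi-Agent Systems 36, 24 (2022)
2. Bentert, M., Skowron, P.: Comparing election methods where each voter ranks only few candidates. In: AAAI (2020)
3. Drucker, A.: High-confidence predictions under adversarial uncertainty. ACM Transactions on Computation Theory 5(3) (2013)
4. Filmus, Y., Oren, J.: Efficient voting via the top-$k$ elicitation scheme: a probabilistic approach. In: EC (2014)
5. Frankl, P.: An extremal problem for two families of sets. European Journal of Combinatorics 3, 125–127 (1982)
6. Graham, R.L., Sloane, N.J.A.: Lower bounds for constant weight codes. IEEE Transactions on Information Theory 26, 37–43 (1980)
7. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
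8. Johnson, S.M.: A new upper bound for error-correcting codes. IRE Transactions on Information Theory 8, 203–207 (1962)
9. Kalai, G.: Intersection patterns of convex sets. Israel Journal of Mathematics 48, 161–174 (1984)
10. Kilgour, D.M., Grégoire, J.-C., Foley, A.M.: The prevalence and consequences of ballot truncation in ranked-choice elections. Public Choice 184, 197–218 (2020)
11. Komlós, J.: A strange pigeon-hole principle. Order 7, 107–113 (1990)
12. Saari, D.G.: Millions of election outcomes from a single profile. Social Choice and Welfare 9, 277–306 (1992)
13. Stein, J.: Partially informed elections: analyzing the impact of forced ballot truncation on Bucklin, Coombs, plurality with runoff, and Schulze. arXiv:2311.06265 (2023)
14. Tomlinson, K., Ugander, J., Kleinberg, J.: Ballot length in instant runoff voting. In: AAAI (2023). arXiv:2207.08958
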